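\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ii}{\mathsf{i}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\es}{\epsilon^{(*)}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem{assumption}[thm]{Assumption}

\begin{document}

\title[The bootstrap theorem for synchrosqueezing]{A short proof of the
uniform bootstrap theorem for the synchrosqueezing transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The bootstrap theorem of Wu and Zhou states that the synchrosqueezing
transform (SST) of a locally stationary noise is uniformly within $o_p(1)$
of the SST of a Gaussian time-varying autoregression. We give an elementary
proof that uses no Gaussian approximation. It supplies a rate, allows any
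number of frequencies, and works under every coupling. It also shows that,
in the normalization of the theorem, both transforms tend to zero. We
therefore add a second result: with more than four moments, the approximation
persists after both transforms are rescaled to the size of the noise
fluctuations.
\end{abstract}

\maketitle

\section{Introduction}

The synchrosqueezing transform (SST) \cite{DLW} sharpens a time-frequency
representation, such as the short-time Fourier transform (STFT), by moving its
coefficients along the frequency axis. The displacement depends on the data, so
the effect of noise is not easy to describe. Stationary Gaussian noise was
analyzed in \cite{SWZ}. For nonstationary and non-Gaussian noise, Wu and Zhou
\cite{WZ} proposed resampling from a Gaussian time-varying autoregressive
(tvAR) process. Their main theorem on uncertainty quantification,
\cite[Theorem~6.5]{WZ}, says that the SSTs of the noise and of the tvAR process
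differ by $o_p(1)$, uniformly over all times and a growing set of frequencies.
That theorem is the subject of this paper.

The only earlier proof we know is the original one. It starts from a
high-dimensional Wasserstein central limit theorem for time series \cite{LYZ}.
Blocking and bisection turn this into a sequential Gaussian approximation,
which is transferred to the STFT \cite[Theorems 6.1 and 6.2]{WZ}. The
autoregressive approximation theory of Ding and Zhou \cite{DZ} is applied next,
and the errors are finally carried through the SST. We use none of these
results. Three observations replace them.

The first concerns the nonlinearity. The reassignment kernel is bounded, so the
SST is dominated by an \emph{average} of STFT magnitudes that does not depend
on the output frequency. Hence one frequency can be treated at a time, with no
union bound. The same kernel bound is used in \cite{WZ} for the terms that
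remain after Gaussian approximation; we apply it to the noise itself.

The second concerns the maximum over time. There are $n$ sampling times, but
the STFT is a smooth function on an interval of length about $\sqrt n$. Its
values and derivatives have $\mathcal L^p$ norm $O(n^{-1/4})$ by a standard
martingale argument \cite{Wu07}. The one-dimensional Sobolev inequality then
bounds its maximum by $n^{1/(2p)-1/4}$, which tends to zero as soon as $p>2$.

The third concerns the tvAR process. To apply the same estimate to it, we only
need its covariance matrix to have bounded operator norm. This follows by
comparing the recursion with a Cholesky factorization. The comparison is an
inequality of Baxter's type \cite{Baxter,DZ}, and we get it from one commutator
identity. That device is classical for matrices with off-diagonal decay
\cite{Jaffard}; see \cite{DQW} for a related use of exponential weights in
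tvAR approximation.

Our principal result is Theorem~\ref{thm:main}, which contains
\cite[Theorem~6.5]{WZ}. Its entire proof is Section~\ref{sec:proofmain}. Two
complements follow, and that proof uses neither. Theorem~\ref{thm:scale} gives
the approximation after multiplication by $n^{1/4}$, where a coupling really is
needed. Proposition~\ref{prop:stft} shows that the intermediate bound
\cite[Theorem~6.2]{WZ} is false as printed, which is a further reason to avoid
it, and proves a corrected form.

{\it Notation:} We write $|v|$ for the Euclidean norm, $\|M\|$ for the operator
norm and $\|X\|_r=(\E|X|^r)^{1/r}$. The letter $C$ denotes constants that may
change between occurrences but do not depend on $n$ or on the frequency grid.
Throughout, $n$ is sufficiently large.

\section{Mathematical model}

Let $\{e_i\}_{i\in\mathbb Z}$ be i.i.d.\ and
$\mathcal F_i=(\ldots,e_{i-1},e_i)$. For a sequence
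$X_i=\mathcal G_i(\mathcal F_i)$, $1\le i\le n$, let $X_i^{\{j\}}$ be the value
obtained when $e_j$ is replaced by an independent copy. The functional
dependence measure \cite{Wu05} is
\[
\theta^X_r(k):=\max_i\|X_i-X_i^{\{i-k\}}\|_r,\qquad k\ge0 .
\]
The noise $\epsilon=(\epsilon_1,\ldots,\epsilon_n)^\top$ is a real centered
sequence of this form, and $\Gamma$ is its covariance matrix.

\begin{assumption}\label{as:dep}
For some $p>2$, $\max_i\|\epsilon_i\|_p\le C$ and
$\sum_{k\ge0}(k+1)\theta^\epsilon_p(k)\le C$.
\end{assumption}

\begin{assumption}\label{as:cov}
For some $\kappa>0$ and $\tau>2$, we have $\Gamma\succeq\kappa I$ and
$|\Gamma_{ij}|\le C(1+|i-j|)^{-\tau}$. Moreover, there are functions
$c(\cdot,r)$ on $[0,1]$, Lipschitz uniformly in $r$, with
$|\Gamma_{ij}-c(i/n,|i-j|)|\le C(1+|i-j|)/n$.
\end{assumption}

Both follow from the hypotheses of \cite[Theorem~6.5]{WZ}. There
$\theta^\epsilon_p(k)=O(k^{-\chi-1})$ with $\chi>1$, and
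Assumption~\ref{as:cov} spells out uniform positive definiteness, covariance
decay and local stationarity \cite[Definition~2.8]{DZ}. The decay condition
gives $\|\Gamma\|\le C$.

\section{Algorithm}

\subsection{The discretized STFT and SST}
We keep the normalization of \cite[(8), (9), (12)]{WZ}. The sampling rate is
$q=\sqrt n$, and $t_j=j/q$. The window $\h$ is smooth and supported in
$[-\beta,\beta]$. For $X\in\mathbb R^n$ and $\psi\in\{\h,\h'\}$, put
\[
V_X^{(\psi)}(t,\eta):=\frac1q\sum_{j=1}^nX_j\,\psi(t_j-t)\,
e^{-\ii2\pi\eta(t_j-t)} .
\]
Given frequencies $\eta_1,\ldots,\eta_d$ and a threshold $\nu\ge0$, the SST is
\begin{equation}\label{eq:sst}
S_X(t,\xi):=\frac{\Xi}{d}\sum_{k=1}^dV_X^{(\h)}(t,\eta_k)\,
g_\alpha\big(\xi-O_X(t,\eta_k)\big),
\end{equation}
where
\[
g_\alpha(z):=\frac{e^{-|z|^2/\alpha}}{\sqrt{\pi\alpha}},\qquad
O_X(t,\eta):=\eta-\frac{V_X^{(\h')}(t,\eta)}{2\pi\ii\,V_X^{(\h)}(t,\eta)},
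\]
and terms with $|V_X^{(\h)}(t,\eta_k)|\le\nu$ are set to zero. As in the proof
of \cite[Theorem~6.5]{WZ}, the window, the spectral range $\Xi$ and the
resolution $\alpha$ are fixed.

\subsection{The Gaussian tvAR process}
Choose the order $b$ so that $b/\log b\asymp n^{1/(\tau+1)}$. Since $\tau>2$,
we have $b\to\infty$ and $b^3/n\to0$. The coefficients
$\phi(u)=(\phi_1(u),\ldots,\phi_b(u))^\top$ solve the local Yule--Walker
equations
\[
T(u)\phi(u)=(c(u,j))_{j=1}^b,\qquad T(u):=(c(u,|j-k|))_{j,k=1}^b .
\]
We will see that $T(i/n)$ is invertible for $b<i\le n$.

Let $L$ be the unit lower triangular matrix for which $(L\epsilon)_i$ is the
error of the best linear prediction of $\epsilon_i$ from
$\epsilon_1,\ldots,\epsilon_{i-1}$. These errors are uncorrelated, so
$L\Gamma L^\top=\Sigma^2$ with $\Sigma=\mathrm{diag}(\sigma_1,\ldots,\sigma_n)$,
and $\kappa\le\sigma_i^2\le\Gamma_{ii}\le C$. For $z\sim N(0,I_n)$, the vector
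$\hat\epsilon:=L^{-1}\Sigma z$ has law $N(0,\Gamma)$. The tvAR process is
\begin{equation}\label{eq:tvar}
\es_i:=\hat\epsilon_i\quad(i\le b),\qquad
\es_i:=\sum_{j=1}^b\phi_j(i/n)\es_{i-j}+\sigma_iz_i\quad(i>b).
\end{equation}
This is the process \cite[(2.21)]{DZ} attached to $\hat\epsilon$, and it is the
one constructed in the proof of \cite[Theorem~6.5]{WZ}. In matrix form,
$A\es=\Sigma z$, where $A$ is unit lower triangular, shares its first $b$ rows
with $L$, and for $i>b$ has $A_{i,i-j}=-\phi_j(i/n)$ when $1\le j\le b$ and
$A_{i,i-j}=0$ when $j>b$.

\section{Theoretical support}

\subsection{The bootstrap theorem}
The proof of the following result is in Section~\ref{sec:proofmain}.

\begin{thm}\label{thm:main}
Suppose Assumptions \ref{as:dep} and \ref{as:cov} hold. For every $d\ge1$, all
real $\eta_1,\ldots,\eta_d$, every $\nu\ge0$ and $X\in\{\epsilon,\es\}$,
\begin{equation}\label{eq:main}
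\Big\|\max_{1\le i\le n}\sup_{\xi\in\mathbb R}|S_X(t_i,\xi)|\Big\|_p
\le C\,n^{\frac1{2p}-\frac14}.
\end{equation}
Consequently, on any probability space carrying $\epsilon$ and $\es$,
\begin{equation}\label{eq:wz}
\max_{1\le i\le n}\sup_{\xi\in\mathbb R}
\big|S_\epsilon(t_i,\xi)-S_{\es}(t_i,\xi)\big|
=O_p\big(n^{\frac1{2p}-\frac14}\big)=o_p(1).
\end{equation}
\end{thm}

Theorem~6.5 of \cite{WZ} asserts the $o_p(1)$ bound on some probability space,
for $d=n^a$ frequencies with a specified $a<1/5$. It is thus a special case of
\eqref{eq:wz}. Like the proof in \cite{WZ}, ours concerns the population
coefficients in \eqref{eq:tvar}; neither paper analyzes their regression
estimates. A sufficient condition for using estimates is given at the end of
Section~\ref{sec:proofmain}.

\subsection{Approximation at the scale of the noise}
The discussion after \cite[Theorem~6.5]{WZ} suggests that $\max|S_\epsilon|$
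stays away from zero. By \eqref{eq:main}, this is not so in the normalization
\eqref{eq:sst}. Away from the boundary, an STFT coefficient of the noise has
standard deviation of exact order $n^{-1/4}$, because
$\kappa I\preceq\Gamma\preceq CI$. It is therefore natural to ask whether the
two transforms agree at that finer scale. The next result, proved in
Section~\ref{sec:proofscale}, shows that they do when $p>4$.

\begin{thm}\label{thm:scale}
Suppose Assumptions \ref{as:dep} and \ref{as:cov} hold with $p>4$. There is a
coupling of $\epsilon$ and $\es$ such that, for every $d=d(n)$ and all
$\eta_1,\ldots,\eta_d\in[0,\Xi]$,
\begin{multline*}
n^{1/4}\max_{1\le i\le n}\sup_{\xi\in[0,\Xi]}
\big|S_\epsilon(t_i,\xi)-S_{\es}(t_i,\xi)\big|\\
=O_p\Big(n^{\frac1{2p}-\frac18}\log n+\sqrt{b^{-1}\log n}+n^{1/4}\nu\Big).
\end{multline*}
This is $o_p(1)$ when $\nu=o(n^{-1/4})$, and in particular when $\nu=0$.
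\end{thm}

Since the frequencies lie in a bounded band, a single scalar coupling serves
all of them. We build it by martingale approximation and Skorokhod embedding,
following \cite{Wu07}, and restart the embedding after each window length.
Blockwise couplings and covariance-matching Gaussian approximations for
nonstationary series are developed in \cite{MS,BKW}.

\subsection{The Gaussian approximation of the STFT}
Let $\mathbf V_l\in\mathbb C^{2d}$ have entries
$\sqrt q\,V_\epsilon^{(\psi)}(t_l,\eta_k)$, with $\psi\in\{\h,\h'\}$ and
$k\le d$. Define $\hat{\mathbf V}_l$ from $\hat\epsilon$ in the same way. Put
$m=\lceil\beta q\rceil$, $x=\frac12-\frac1p$ and $y=\frac12-\frac1s$, where
$s\in(2,p]$ is the exponent used in \cite{WZ}. Theorem~6.2 of \cite{WZ} claims
that, under some coupling,
\begin{equation}\label{eq:stft}
\E\max_l\big|n^{-1/2}(\mathbf V_l-\hat{\mathbf V}_l)\big|^2
\le C\,d^{\frac{2x+y}{x+y}}\,n^{-\frac{2xy}{x+y}}(\log n)^4\,m^{-\lambda}
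\end{equation}
with $\lambda=2$. The proof there bounds the square of a sum of $2m+1$ terms by
twice the sum of their squares. Restoring the Cauchy--Schwarz factor gives
$\lambda=1$. The following is proved in Section~\ref{sec:proofstft}.

\begin{prop}\label{prop:stft}
At the sampling rate $q=\sqrt n$, Assumption~\ref{as:dep} implies
\eqref{eq:stft} with $\lambda=1$ under every coupling. There is an i.i.d.\
noise satisfying the hypotheses of \cite[Theorem~6.2]{WZ} for which
\eqref{eq:stft} with $\lambda=2$ fails under every coupling.
\end{prop}

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}: the bootstrap theorem}
\label{sec:proofmain}

The only external tool is the Burkholder--Doob inequality
\cite[Theorems 2.2 and 2.10]{HH}, which we combine with Minkowski's inequality:
for martingale differences $M_j$ and $r\ge2$,
\begin{equation}\label{eq:burk}
\Big\|\max_l\Big|\sum_{j\le l}M_j\Big|\Big\|_r
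\le C_r\Big\|\sum_j|M_j|^2\Big\|_{r/2}^{1/2}
\le C_r\Big(\sum_j\|M_j\|_r^2\Big)^{1/2}.
\end{equation}
The first lemma reduces the theorem to a bound on linear combinations. The next
two verify that bound for $\epsilon$ and for $\es$.

\begin{lem}\label{lem:sup}
Let $r\ge2$, and let $X$ be a random vector such that
\begin{equation}\label{eq:lin}
\Big\|\sum_ja_jX_j\Big\|_r\le K|a|\qquad\text{for all }a\in\mathbb C^n .
\end{equation}
Then, for every $\eta\in\mathbb R$ and $\psi\in\{\h,\h'\}$, both
$\sup_t|V_X^{(\psi)}(t,\eta)|$ and $\sup_{t,\xi}|S_X(t,\xi)|$ have
$\mathcal L^r$ norm at most $CKq^{1/r-1/2}$.
\end{lem}

\begin{proof}
The function $F(t):=q^{-1}\sum_jX_j\psi(t_j-t)e^{-\ii2\pi\eta t_j}$ has the
same modulus as $V_X^{(\psi)}(t,\eta)$ and vanishes outside
$[-\beta,q+\beta]$. Each of $F(t)$ and $F'(t)$ is a combination of at most
$2\beta q+1$ of the $X_j$, with coefficients bounded by $C/q$. By
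\eqref{eq:lin}, their $\mathcal L^r$ norms are at most $CKq^{-1/2}$. The
fundamental theorem of calculus and H\"older's inequality give
\[
\E\sup_t|F(t)|^r\le r\int\E\big[|F(t)|^{r-1}|F'(t)|\big]\,dt
\le r(q+2\beta)\big(CKq^{-1/2}\big)^r .
\]
This is the first claim. Since $0\le g_\alpha\le(\pi\alpha)^{-1/2}$,
\[
\sup_{t,\xi}|S_X(t,\xi)|\le\frac{\Xi}{\sqrt{\pi\alpha}}\cdot
\frac1d\sum_{k=1}^d\sup_t|V_X^{(\h)}(t,\eta_k)|,
\]
and the second claim follows from the triangle inequality in $\mathcal L^r$.
\end{proof}

The next lemma is a weighted form of \cite[Theorem~1(iii)]{Wu07}. Write
$\mathcal P_j:=\E[\,\cdot\,|\mathcal F_j]-\E[\,\cdot\,|\mathcal F_{j-1}]$.

\begin{lem}\label{lem:mom}
If $X_j=\mathcal G_j(\mathcal F_j)\in\mathcal L^r$ are centered and $r\ge2$,
then for all $a\in\mathbb C^n$,
\[
\Big\|\max_l\Big|\sum_{j\le l}a_jX_j\Big|\Big\|_r
\le C_r|a|\sum_{k\ge0}\theta_r^X(k).
\]
\end{lem}

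\begin{proof}
We have $X_j=\sum_{k\ge0}\mathcal P_{j-k}X_j$ in $\mathcal L^r$. The term
$\mathcal P_{j-k}X_j=\E[X_j-X_j^{\{j-k\}}|\mathcal F_{j-k}]$ has norm at most
$\theta^X_r(k)$. For fixed $k$, the variables $a_j\mathcal P_{j-k}X_j$ are
martingale differences in $j$. Apply \eqref{eq:burk} and sum over $k$.
\end{proof}

\begin{lem}\label{lem:ar}
Under Assumption~\ref{as:cov}, $\|A^{-1}\|\le C$ and
$\|A^{-1}-L^{-1}\|\le Cb^{-1/2}$.
\end{lem}

\begin{proof}
Since $\Gamma=(L^{-1}\Sigma)(L^{-1}\Sigma)^\top$, we have
$\|L^{-1}\|\le(\|\Gamma\|/\kappa)^{1/2}\le C$. By the Neumann series, it
suffices to prove $\|A-L\|\le Cb^{-1/2}$.

The first $b$ rows of $A-L$ vanish. Fix $i>b$, and index by the lags
$1\le j,k<i$. Put $G:=(\Gamma_{i-j,i-k})$, $v:=(\Gamma_{i,i-j})$ and
$f:=(-L_{i,i-j})$. The normal equations for the best linear predictor read
$Gf=v$, and $G\succeq\kappa I$. In particular $|f|\le C$. With
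$W:=\mathrm{diag}(1,\ldots,i-1)$,
\[
G\,Wf=Wv+(GW-WG)f .
\]
The commutator has entries $(k-j)G_{jk}$. Because $\tau>2$, its absolute row
and column sums are bounded, and hence so is its norm. Also $|Wv|\le C$.
Therefore
\begin{equation}\label{eq:weight}
|Wf|\le C .
\end{equation}

Split $f=(f',f'')$ into the lags $j\le b$ and $j>b$. By \eqref{eq:weight},
$|f''|\le C/b$. Write the first $b$ normal equations as $G'f'+G''f''=v'$. By
local stationarity, the entries of $G'$ and $v'$ are within $Cb/n$ of those of
$T:=T(i/n)$ and $(c(i/n,j))_{j\le b}$. Thus $\|G'-T\|\le Cb^2/n$, so that
$T\succeq(\kappa/2)I$, and
\[
\frac\kappa2\,|f'-\phi(i/n)|\le|Tf'-T\phi(i/n)|
\le\frac{Cb^2}n+\|\Gamma\|\,|f''|\le\frac Cb ,
\]
where we used $b^3\le n$. Together with \eqref{eq:weight}, this says
\[
\sum_{1\le j<i}\max(b,j)^2(A-L)_{i,i-j}^2\le C .
\]
By the Cauchy--Schwarz inequality in each row, for $w\in\mathbb R^n$,
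\[
|(A-L)w|^2\le C\sum_i\sum_{1\le j<i}\frac{w_{i-j}^2}{\max(b,j)^2}
\le\frac{2C}{b}\,|w|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma~\ref{lem:mom}, $\epsilon$ satisfies \eqref{eq:lin} with $r=p$ and
$K\le C$. The Gaussian vector $\es=A^{-1}\Sigma z$ satisfies it with
$K=C_p\|A^{-1}\Sigma\|$, which is bounded by Lemma~\ref{lem:ar}. Since
$q=\sqrt n$, Lemma~\ref{lem:sup} gives \eqref{eq:main}. The triangle and Markov
inequalities give \eqref{eq:wz}.
\end{proof}

\begin{remark}
The implementation in \cite[Section~4.1]{WZ} starts the recursion from
independent values. This replaces the first $b$ rows of $A$ by those of $I$.
The new matrix has inverse $A^{-1}\mathrm{diag}(L_b,I)$, where $L_b$ is the
leading $b\times b$ block of $L$. Since
$\|L_b\|\le\|L\|\le\|\Sigma\|/\sqrt\kappa$, Theorem~\ref{thm:main} is
unaffected.

The $o_p(1)$ conclusion also holds for estimates
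$\tilde\phi_j,\tilde\sigma_i$ that are independent of $z$ and satisfy, for some
$\delta>0$,
\[
\sum_{j\le b}\max_{i>b}|\tilde\phi_j(i/n)-\phi_j(i/n)|=o_p(1),\qquad
\max_i\tilde\sigma_i=O_p(n^{1/4-\delta}).
\]
Indeed, the first quantity bounds the change of the recursion matrix in
operator norm. Conditionally on the estimates, \eqref{eq:lin} then holds for
each fixed $r$ with $K=O_p(n^{1/4-\delta})$. Apply Lemma~\ref{lem:sup} with
$r>1/(2\delta)$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:scale}: the scale of the noise}
\label{sec:proofscale}

Let $N:=\lceil2\beta q\rceil+1$ and
\[
\Delta(X):=q^{-1/2}\max_J\Big|\sum_{j\in J}X_j\Big|,
\]
where $J$ ranges over the intervals of $\{1,\ldots,n\}$ with at most $N$
elements.

We use Skorokhod's embedding \cite[Appendix~I]{HH}. For a centered law $\mu$
with finite $p$-th moment and a Brownian motion $B$, there is a stopping time
$\rho$, possibly using independent randomization, with $B(\rho)\sim\mu$,
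$\E\rho=\int u^2d\mu$ and $\E\rho^{p/2}\le C_p\int|u|^pd\mu$.

\begin{lem}\label{lem:couple}
Under Assumption~\ref{as:dep} with $p>4$, there is a coupling of $\epsilon$ and
$\hat\epsilon\sim N(0,\Gamma)$ with
$\Delta(\epsilon-\hat\epsilon)=O_p(q^{1/p-1/4}\log n)$.
\end{lem}

\begin{proof}
\emph{Martingale approximation.} Put
$D_j:=\sum_{i=j}^n\mathcal P_j\epsilon_i$ and
$R_j:=\sum_{i=j+1}^n\E[\epsilon_i|\mathcal F_j]$. The $D_j$ are martingale
differences, and
\begin{equation}\label{eq:cob}
\epsilon_j=D_j+R_{j-1}-R_j .
\end{equation}
Let $\Theta(k):=\sum_{l\ge k}\theta_p^\epsilon(l)$, so that
$\sum_k\Theta(k)\le C$. From
$\|\mathcal P_{i-k}\epsilon_i\|_p\le\theta_p^\epsilon(k)$ we get
$\|D_j\|_p\le\Theta(0)$ and $\|R_j\|_p\le\sum_k\Theta(k)$. By Jensen's
inequality, resampling $e_{j-k}$ changes $\mathcal P_j\epsilon_i$ by at most
$2\theta^\epsilon_p(i-j+k)$ in $\mathcal L^p$. Hence
$\theta_p^D(k)\le2\Theta(k)$, and H\"older's inequality gives
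$\theta_{p/2}^{D^2}(k)\le C\Theta(k)$.

Cut $\{1,\ldots,n\}$ into $O(q)$ consecutive blocks of length $N$, the last
possibly shorter. By Lemma~\ref{lem:mom} with $r=p/2$, each block $I$ satisfies
\begin{equation}\label{eq:qv}
\Big\|\max_{k\in I}\Big|\sum_{j\in I,\,j\le k}(D_j^2-\E D_j^2)\Big|
\Big\|_{p/2}\le C\sqrt q .
\end{equation}

\emph{Embedding.} Take independent Brownian motions $B_I$, one for each block.
For $j=1,\ldots,n$ in turn, embed the conditional law of $D_j$ given
$D_1,\ldots,D_{j-1}$, which is centered, in the unused part of the motion
belonging to the block of $j$. Let $\rho_j$ be the time this takes. We obtain a
copy of $D$ such that, for $k\in I$,
\[
\sum_{j\in I,\,j\le k}D_j=B_I(U_k),\qquad U_k:=\sum_{j\in I,\,j\le k}\rho_j .
\]
The variables $\rho_j-D_j^2$ are martingale differences for the filtration of
the construction, and are bounded in $\mathcal L^{p/2}$. Set
$u_k:=\sum_{j\in I,\,j\le k}\E D_j^2$. Then \eqref{eq:burk} and \eqref{eq:qv}
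give $\|\max_{k\in I}|U_k-u_k|\|_{p/2}\le C\sqrt q$. There are $O(q)$ blocks,
so with probability tending to one,
\[
\max_{k\le n}|U_k-u_k|\le\ell:=q^{1/2+2/p}\log n .
\]
For each $k$, the Brownian maximal inequality shows that
$|B_I(u)-B_I(u_k)|\le2\sqrt{\ell\log n}$ for all $u\ge0$ with $|u-u_k|\le\ell$,
except with probability at most $4n^{-2}$. Let $\hat D_k$ be the increment of
$B_I$ over $[u_k-\E D_k^2,u_k]$. The $\hat D_k$ are independent with laws
$N(0,\E D_k^2)$. Each interval $J$ meets at most two blocks, so a union bound
over $k$ yields
\[
\Delta(D-\hat D)=O_p\big(q^{-1/2}\sqrt{\ell\log n}\big)
=O_p(q^{1/p-1/4}\log n).
\]

\emph{Restoring the covariance.} Generate $(\epsilon,R)$ from its conditional
law given $D$. Consider the centered Gaussian law with the same covariance as
$(D,\epsilon,R)$. Its first component is distributed as $\hat D$, because the
$D_j$ are uncorrelated. We can therefore extend $\hat D$ to a vector
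$(\hat D,\hat\epsilon,\hat R)$ with this law. Then
$\hat\epsilon\sim N(0,\Gamma)$ and $\|\hat R_j\|_p\le C$. Identity
\eqref{eq:cob} holds for the Gaussian vector too, since it says that a linear
combination has variance zero. Telescoping gives
\[
\Delta(\epsilon-\hat\epsilon)\le\Delta(D-\hat D)
+2q^{-1/2}\max_j(|R_j|+|\hat R_j|).
\]
The last term is $O_p(q^{2/p-1/2})$, which is negligible because $p>4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scale}]
Take the coupling of Lemma~\ref{lem:couple} and set
$z:=\Sigma^{-1}L\hat\epsilon$. Then
$\hat\epsilon-\es=(L^{-1}-A^{-1})\Sigma z$. By Lemma~\ref{lem:ar}, each of the
at most $n^2$ sums in $\Delta(\hat\epsilon-\es)$ is centered Gaussian with
variance at most $Cq/b$. Hence
\begin{equation}\label{eq:delta}
\Delta(\epsilon-\es)=O_p\big(q^{1/p-1/4}\log n+\sqrt{b^{-1}\log n}\big).
\end{equation}
For $\eta\in[0,\Xi]$ and $\psi\in\{\h,\h'\}$, the functions
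$u\mapsto\psi(u)e^{-\ii2\pi\eta u}$ are supported in $[-\beta,\beta]$ and have
uniformly bounded total variation. Summation by parts therefore gives, for
every $X$ and $t$,
\begin{equation}\label{eq:abel}
\sqrt q\,|V_X^{(\psi)}(t,\eta)|\le C\Delta(X).
\end{equation}

Define $\Psi(v,w):=v\,g_\alpha(w/v)$ on $\mathbb C^2$, with $\Psi(0,w):=0$. It
is continuous, since $|\Psi|\le C|v|$. On $\{v\ne0\}$, its real partial
derivatives are bounded by
$\sup_\zeta\{g_\alpha(\zeta)+(1+|\zeta|)|\nabla g_\alpha(\zeta)|\}<\infty$.
A line segment either lies in $\{v=0\}$ or meets it at most once, so $\Psi$ is
globally Lipschitz.

For $\nu=0$, the $k$-th summand in \eqref{eq:sst} is $\Psi(v,w)$ with
\[
v=V_X^{(\h)}(t,\eta_k),\qquad
w=(\xi-\eta_k)V_X^{(\h)}(t,\eta_k)+\frac{V_X^{(\h')}(t,\eta_k)}{2\pi\ii}.
\]
Both arguments are linear in $X$, and $|\xi-\eta_k|\le\Xi$. A positive
threshold changes each summand by at most $\nu/\sqrt{\pi\alpha}$. Thus
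\eqref{eq:abel} gives
\[
\sqrt q\,|S_\epsilon(t,\xi)-S_{\es}(t,\xi)|
\le C\Delta(\epsilon-\es)+C\sqrt q\,\nu
\]
for all $t$ and all $\xi\in[0,\Xi]$. Now apply \eqref{eq:delta}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:stft}}\label{sec:proofstft}

\begin{proof}
By Lemma~\ref{lem:mom}, $\epsilon$ satisfies \eqref{eq:lin} with $r=p$ and
$K\le C$. So does $\hat\epsilon$, being Gaussian with the same covariance.
Apply Lemma~\ref{lem:sup} to each of the $2d$ coordinates. The left side of
\eqref{eq:stft} is then at most $Cd\,n^{1/p-1}\le Cd\,n^{-x}m^{-1}$. Since
$0<y\le x$, we have $\frac{2x+y}{x+y}\ge1$ and $\frac{2xy}{x+y}\le x$. This
proves the case $\lambda=1$.

For the counterexample, let the $\epsilon_j$ be i.i.d.\ and symmetric, with
$\mathbb P(|\epsilon_j|>u)=u^{-3}$ for $u\ge1$. The hypotheses of
\cite[Theorem~6.2]{WZ} hold with $p=5/2$. Take $d=\lceil\log n\rceil$ and a
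window with $\h(0)\ne0$. If \eqref{eq:stft} held with $\lambda=2$, then
$\max_l|\mathbf V_l-\hat{\mathbf V}_l|$ would tend to zero in probability,
because $m^2\asymp n$.

With probability at least $1/2$, some $|\epsilon_l|$ exceeds $n^{1/3}$. Take
the first such $l$, and condition on all the moduli and all the other signs.
For at least one of the two equally likely signs of $\epsilon_l$,
\[
\sqrt q\,|V_\epsilon^{(\h)}(t_l,\eta_1)|\ge q^{-1/2}|\h(0)\epsilon_l|
\ge|\h(0)|\,n^{1/12}.
\]
Hence $\max_l|\mathbf V_l|\ge|\h(0)|n^{1/12}$ with probability at least $1/4$.
On the other hand, the entries of $\hat{\mathbf V}_l$ are centered Gaussian
with bounded variance, so
$\max_l|\hat{\mathbf V}_l|=O_p(\sqrt{d\log n})=O_p(\log n)$. This is a
contradiction.
\end{proof}

\end{document}
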